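\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{comm}[theorem]{Comment}
\numberwithin{equation}{section}

\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pa}{\mathbb{P}_a}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Drift off $\SO$ as an adaptive gain]{Drift off $\SO$ as an adaptive gain in a discrete time attitude observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The attitude observer of Shanbhag and Banavar lets its estimate drift off $\SO$ and pulls it back with a feedback integrator. We show that this drift acts as an adaptive gain. Let $h$ be the step, $k_p$ the proportional gain, $k_e$ the feedback integrator gain, and $\kappa=k_e/(k_p^2h)$. Let $\theta$ be the error angle of the rotation nearest to the predicted estimate. Suppose that the estimate starts on $\SO$, the attitude samples are exact, and the angular velocity used by the predictor is wrong by at most $B$. Then the worst-case long-run mean of $\sin^2\theta$ is $\min\{1,(k_p^2/B^2+1/(3\kappa))^{-1}\}$, up to a factor which, for fixed $\kappa$, tends to one as $k_ph$ and $Bh$ tend to zero. This value never exceeds $3\kappa$, whereas the usual group-preserving discretizations reach the value $1$ as soon as $B\ge k_p$. For bounded isotropic white gyro noise and no bias, we bound the mean square attitude error itself, as $h\to0$, independently of the noise intensity. The price is also determined: if $(k_p+2k_e)h\le\sqrt3-1$, the estimate is bounded under all measurement sequences exactly when $2\kappa(1-k_ph)\ge1$.
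\end{abstract}

\maketitle

\section{Introduction}

The orientation of an aerial vehicle or a satellite is an element of the rotation group $\SO$. It is commonly estimated by integrating a gyro and correcting the result with attitude measurements, as in the complementary filter of Mahony, Hamel and Pflimlin \cite{MHP}. On a computer the filter has to be discretized, and an Euler step does not stay on the group.

The literature offers three responses. One may keep every update on $\SO$, as in the observers for intermittent measurements in \cite{BT19,WT}. One may design the observer in a Euclidean space from the start \cite{MS,CL}; in \cite{CL} a rotation is recovered by polar decomposition and used only as an output. Or one may allow the drift and oppose it with a feedback integrator \cite{CJP}. Shanbhag and Banavar \cite{SB} take the third route. In their simulations the gain $k_e$ of the feedback integrator has little effect on the rate of convergence.

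Their corrector is also an instance of the later landing iteration of Ablin and Peyr\'e \cite{AP}. Sufficient conditions that keep such iterations near the manifold, and bounds on their distance from it, are given in \cite{AP,AVGA,ZDGY}, and for general feedback integrators in \cite{BC}. In all of this work the drift is an error to be kept small.

In this article we ask whether the observer \emph{gains} anything by leaving $\SO$. There is a reason to expect so. Each Euler correction stretches the estimate. The innovation is linear in the estimate, so a stretched estimate corrects itself more strongly. The feedback integrator then plays the part of a leakage term. Adaptive gains that are designed to grow with the error, and leakage terms that limit them, are classical \cite{IK,IR}. A balance between Euler stretching and decay is also known to regulate the step size in the training of normalized neural networks \cite{vL,KMJ}, although there a larger norm lowers the step. We are not aware of an analysis of this effect for attitude observers, where the stretch is a matrix that need not commute with the attitude error.

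The closest robustness results are those of Berkane and Tayebi \cite{BT16}. They study continuous time complementary filters under bounded gyro errors, and enlarge the tolerated errors by designing state-dependent gains. Here nothing is added to the observer of \cite{SB}, and the worst case is computed, with its constant, for gyro errors that may be arbitrarily large compared with $k_p$. For an estimate that starts on $\SO$, we prove the following.
\begin{itemize}
\item When $(k_p+2k_e)h\le\sqrt3-1$, we find the necessary and sufficient condition for boundedness under arbitrary data, and the exact largest stretch (Theorem \ref{thm:bdd}).
\item With exact attitude samples and rate errors of size at most $B$, the worst-case mean of $\sin^2\theta$ is asymptotically $\min\{1,B^2/k_{\rm eff}^2\}$, where
\[
k_{\rm eff}=k_p\sqrt{1+\frac{hB^2}{3k_e}}
\]
(Theorem \ref{thm:main}). The asymptotics hold as the parameter $\eps$ of \eqref{eq:eps} tends to zero. The quantity $\sin^2\theta$ does not distinguish a zero error from a half turn.
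\item In two cases we control the error angle itself, for small $h$ and fixed $k_e/(k_p^2h)$. If this ratio is at most $1/2$, a constant rate error of any size admits a locally stable locked state (Theorem \ref{thm:const}). Under bounded isotropic white noise, the mean square error has a bound that does not depend on the noise intensity (Theorem \ref{thm:noise}).
\end{itemize}
Theorem \ref{thm:bdd} covers the observer with its bias update. The other results make assumptions on the rate error that remains after bias compensation. We do not study convergence of the bias estimate.

\section{Preliminaries}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\sigma_{\min}$ for the least singular value, and $\Pa(A)=(A-A^T)/2$. The angle of a rotation $U$ is $\angle U\in[0,\pi]$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, unless stated otherwise.

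\subsection{The observer}
The kinematics are $\dot R=R\Omega_\times$. Measurements $R_k^y\in\SO$ and $\Omega^y_k\in\R^3$ arrive at the times $kh$. The observer of \cite{SB} is
\begin{subequations}\label{eq:obs}
\begin{align}
\hat R_k^-&=\hat R_{k-1}\exp\big(h(\hat\Omega_{k-1})_\times\big),\qquad
\omega_k=\vex\Pa\big((\hat R_k^-)^TR_k^y\big),\\
\hat R_k&=\hat R_k^-\big[I+k_ph(\omega_k)_\times-k_eh\big((\hat R_k^-)^T\hat R_k^--I\big)\big],\label{eq:corr}\\
\hat b_k&=\hat b_{k-1}+k_bh\,\omega_k,\qquad \hat\Omega_k=\Omega_k^y-\hat b_k .
\end{align}
\end{subequations}
The term with $k_e$ is the feedback integrator. Throughout, $\hat R_0\in\SO$, $k_p,k_e>0$, and
\[
a=k_ph,\qquad c=k_eh,\qquad \kappa=\frac c{a^2}=\frac{k_e}{k_p^2h}.
\]

For comparison, we call a corrector \emph{geometric} if it replaces the bracket in \eqref{eq:corr} by a rotation through an angle of at most $a|\omega_k|$. Examples are $\exp(a(\omega_k)_\times)$, its Cayley approximation, and the Euler step followed by projection onto $\SO$.

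\subsection{Error dynamics}
Put $E_k=\hat R_k^-(R_k^y)^T$ and $E_k^+=\hat R_k(R_k^y)^T$. Then \eqref{eq:obs} gives
\begin{equation}\label{eq:err}
E_k=E_{k-1}^+U_k,\qquad E_k^+=F(E_k),
\end{equation}
where $U_k=R^y_{k-1}\exp(h(\hat\Omega_{k-1})_\times)(R^y_k)^T\in\SO$ and
\[
F(E)=EM,\qquad M=D+aW,\qquad D=I-c(E^TE-I),\qquad W=\Pa(E^T).
\]
The derivative of $F$ at $I$ multiplies skew matrices by $1-a$ and symmetric matrices by $1-2c$. Thus $k_e$ does not appear in the linearized attitude error.

When $\det E>0$ we write $E=QS$, with $Q\in\SO$ and $S$ symmetric positive definite, and put $\theta=\angle Q$. So $\theta_k$ is the angle between $R_k^y$ and the rotation nearest to $\hat R_k^-$. With exact samples it is the attitude error of the prediction.

\begin{definition}
The sequence $(U_k)$ is \emph{$\eta$-admissible} if $\angle U_k\le\eta$ for all $k$.
\end{definition}

Suppose that $R_k^y=R(kh)$, and that $|\hat\Omega_{k-1}-\Omega(t)|\le B$ on $[(k-1)h,kh]$ for every $k$. The curve $\tau\mapsto R^y_{k-1}\exp(\tau(\hat\Omega_{k-1})_\times)R((k-1)h+\tau)^T$ joins $I$ to $U_k$ with angular speed at most $B$. Hence $(U_k)$ is $hB$-admissible. Conversely, every $hB$-admissible sequence arises in this way from a body at rest and suitable gyro readings, whatever the value of $k_b$.

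\subsection{Errors about a fixed axis}
Let $E=\diag(Z,s)$, where $Z$ acts on $\R^2=\mathbb C$ by $Z\xi=z\xi+w\bar\xi$. Then $Z^T\xi=\bar z\xi+w\bar\xi$, so $W$ acts on the plane as multiplication by $-i\im z$. Also
\[
ZZ^TZ\xi=z(|z|^2+3|w|^2)\xi+w(3|z|^2+|w|^2)\bar\xi .
\]
Hence $F(E)$ has the same form, with
\begin{equation}\label{eq:planar}
\begin{aligned}
z^+&=z(A_1-ia\im z),& A_1&=1+c-c(|z|^2+3|w|^2),\\
w^+&=w(A_2+ia\im z),& A_2&=1+c-c(3|z|^2+|w|^2),\\
s^+&=f(s),& f(s)&=s(1+c-cs^2).
\end{aligned}
\end{equation}
Right multiplication by a rotation through $\phi$ about the third axis sends $(z,w)$ to $(ze^{i\phi},we^{-i\phi})$. If $|z|>|w|$ and $s>0$, the singular values of $Z$ are $|z|\pm|w|$ and $\theta=|\arg z|$.

\section{Boundedness of the observer in Euclidean space}

We first determine how far arbitrary data can push the estimate.

\begin{theorem}\label{thm:bdd}
Consider the observer \eqref{eq:obs} with any $k_b$.
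\begin{enumerate}
\item Assume $a+2c\le\sqrt3-1$. The sequence $(\hat R_k)$ is bounded for all $\hat R_0\in\SO$ and all measurement sequences if and only if
\begin{equation}\label{eq:thr}
2\kappa(1-a)\ge1 .
\end{equation}
In that case $\det\hat R_k>0$, and the supremum of $\|\hat R_k\|_2^2$ over all $k$ and all data is the smaller root $t_*$ of $(1+c-ct)^2+a^2t=1$.
\item For any $a,c>0$, let $\eta\in(0,\pi/2]$ satisfy $\sin^2\eta>2\kappa(1-a\sin\eta)$. Then there is an $\eta$-admissible sequence for which $\|\hat R_k\|\to\infty$, starting from $E_0^+=I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g_\alpha(t)=(1+c-ct)^2+\alpha^2t$. With $u=c(t-1)$, expansion gives
\begin{equation}\label{eq:g}
g_\alpha(t)=1+(u-\alpha)^2+u\Big(\frac{\alpha^2}c-2(1-\alpha)\Big).
\end{equation}

{\bf Step 1}: Divergence. Use \eqref{eq:planar} with $w=0$ and $s=1$. A rotation $U_k$ about the third axis, through at most $\eta$, can always achieve $|\sin\arg z_k|\ge\sin\eta$. Then $t_k=|z_k|^2$ satisfies $t_1=1$ and $t_{k+1}\ge t_kg_\alpha(t_k)$, with $\alpha=a\sin\eta$. The hypothesis of (2) says that the last bracket in \eqref{eq:g} is positive, so $\inf_{t\ge1}g_\alpha(t)>1$ and $t_k\to\infty$. This proves (2). The case $\eta=\pi/2$ shows that \eqref{eq:thr} is necessary.

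{\bf Step 2}: An invariant set. Assume \eqref{eq:thr} and $a+2c\le\sqrt3-1$. We have $g_a>1$ on $[0,1]$, while $g_a(1+a/c)\le1$ by \eqref{eq:g}. So $1<t_*\le1+a/c$. Put $\gamma=ct_*$, $\delta=1+c-\gamma$ and $\beta=a\sqrt{t_*}$. Then
\begin{equation}\label{eq:par}
\gamma\le a+c<1,\qquad\delta>0,\qquad\delta^2+\beta^2=1,\qquad 2\gamma+\delta\le1+a+2c\le\sqrt3 .
\end{equation}
We claim that $\{\det E>0,\ \|E\|_2^2\le t_*\}$ is invariant under \eqref{eq:err}. Only the map $F$ needs attention.

Let $Y=E/\sqrt{t_*}$ and $\Delta=I-Y^TY$, so that $0\le\Delta<I$ and
\[
M=\delta I+\gamma\Delta+\beta\,\Pa(Y^T).
\]
The symmetric part of $M$ is positive definite, so $\det M>0$. The desired bound $\|YM\|_2\le1$ is equivalent to
\begin{equation}\label{eq:goal}
|M^Ty|^2\le y^T(I-\Delta)^{-1}y\qquad\text{for all unit vectors }y.
\end{equation}
Write $\Pa(Y^T)y=\nu y'$, with $\nu\ge0$ and $y'$ a unit vector orthogonal to $y$. Let $p=y^T\Delta y$ and $q=y'^T\Delta y'$. Since $\nu=y'^T\Pa(Y^T)y\le\frac12(|Yy'|+|Yy|)$, we have
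\[
\nu^2\le1-\tfrac12(p+q),\qquad |y'^T\Delta y|\le\sqrt{pq}.
\]
Using these bounds and \eqref{eq:par},
\begin{align*}
|M^Ty|^2&=\delta^2+2\delta\gamma p+\gamma^2|\Delta y|^2+\beta^2\nu^2-2\beta\gamma\nu\,y'^T\Delta y\\
&\le1+\big(2\delta\gamma-\tfrac12\beta^2\big)p+|\Delta y|^2+\big(2\beta\gamma\sqrt{pq}-\tfrac12\beta^2q\big)\\
&\le1+\big(2\delta\gamma+2\gamma^2-\tfrac12\beta^2\big)p+|\Delta y|^2 .
\end{align*}
The coefficient of $p$ equals $\frac12((2\gamma+\delta)^2-1)\le1$. As $I+\Delta+\Delta^2\le(I-\Delta)^{-1}$, this proves \eqref{eq:goal}.

{\bf Step 3}: Sharpness of $t_*$. In the setting of Step 1, arrange $\arg z_k=\pi/2$ for every $k$. Then $t_{k+1}=t_kg_a(t_k)$, and $t_k\le t_*$ by Step 2. Since $g_a>1$ on $[1,t_*)$, the sequence increases to $t_*$.
\end{proof}

\section{Worst-case error of the discretised observer}

We now bound the rate error, and allow gains on either side of \eqref{eq:thr}. The objective is to compute
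\[
\mathcal E(\eta)=\sup\ \limsup_{N\to\infty}\frac1N\sum_{k=1}^N\sin^2\theta_k ,
\]
where the supremum is over $E_0^+\in\SO$ and all $\eta$-admissible sequences.

For a geometric corrector $|\omega_k|=\sin\theta_k$. If we start from $\sin\theta_1=\min\{1,\eta/a\}$, each $U_{k+1}$ can undo the preceding correction. Hence
\begin{equation}\label{eq:geo}
\mathcal E_{\rm geometric}(hB)\ge\min\{1,B^2/k_p^2\}.
\end{equation}

For the observer \eqref{eq:obs} and $\eta>0$, define
\begin{equation}\label{eq:eps}
\rho=1+\frac{\eta^2}{3c},\qquad
\eps^2=(a^2+c)\rho=(1+\kappa)\Big(a^2+\frac{\eta^2}{3\kappa}\Big),\qquad
\mu^2=\min\Big\{1,\frac{\eta^2}{a^2\rho}\Big\}.
\end{equation}
Note that $\eta\le\sqrt3\,\eps$. For $\eta=hB$ we have
\[
\mu^2=\min\Big\{1,\Big(\frac{k_p^2}{B^2}+\frac1{3\kappa}\Big)^{-1}\Big\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $\eps_0,C>0$ such that the following hold whenever $\eps\le\eps_0$.
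\begin{enumerate}
\item For every $\eta$-admissible sequence, $\det E_k>0$, $\sigma_{\min}(E_k)\ge1$ and $\|E_k\|^2\le25\rho$.
\item For every such sequence and every set $J$ of $N$ consecutive steps,
\[
\frac1N\sum_{k\in J}\sin^2\theta_k\le(1+C\eps)\Big(3\kappa+\frac3{2a^2N}\Big).
\]
\item $(1-C\eps^{1/3})\,\mu^2\le\mathcal E(\eta)\le(1+C\eps)\,\mu^2$.
\end{enumerate}
\end{theorem}

Three points help in reading the theorem.
\begin{itemize}
\item The hypothesis does not restrict $B/k_p$. For $\kappa\le1$ it asks only that $k_ph$ and $hB/\sqrt\kappa$ be small. In particular $\rho$ may be arbitrarily large, and the estimate need not be near $\SO$.
\item For $\kappa\le1/2$, this range of $hB$ is optimal up to a constant. By Theorem \ref{thm:bdd}, the estimate can diverge when $\sin^2\eta\ge2\kappa$.
\item One cannot replace $\sin^2\theta$ by $\theta^2$ in a worst-case statement. A half turn is an equilibrium even with perfect data, as it is in \cite{MHP}.
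\end{itemize}

The proof balances four functions of the error: its norm, its determinant, its trace, and $\Phi(E)=\|E^{-1}\|^2$. The next lemma gives their changes in one correction. It is proved in Appendix \ref{app:step}.

\begin{lemma}\label{lem:step}
There is an absolute constant $r_0\in(0,1/12]$ with the following property. Suppose that $r\le r_0$, $\det E>0$, $\sigma_{\min}(E)\ge1$ and $(a^2+c)\|E\|^2\le r^2$. Put
\[
x=\tfrac12a^2\|W\|^2,\qquad d=c(\|E\|^2-3),
\]
so that $x,d\ge0$ and $x+d\le r^2$. Then $E^+=F(E)$ and its rotation factor $Q^+$ satisfy
\begin{enumerate}
\item[(a)] $\det E^+>0$ and $\sigma_{\min}(E^+)\ge f(\sigma_{\min}(E))\ge1$;
\item[(b)] $\|E^+\|^2\le(1+x-d/3)\|E\|^2$;
\item[(c)] $|\log\det E^+-\log\det E-(x-d)|\le Cr(x+d)$;
\item[(d)] $a(\tr E^+-\tr E)\ge2x-rd$;
\item[(e)] $\Phi(E^+)-\Phi(E)\le2(1+Cr)\,c\,(3-\Phi(E))-2(1-Cr)\,a^2\sin^2\theta$;
\item[(f)] $\tr Q^+\ge\tr Q-C(x+d)$.
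\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $r=5\eps$, and let $x_k,d_k$ be the values of $x,d$ at $E_k$. Multiplication by $U_k$ changes neither the singular values nor the determinant.

{\bf Step 1}: The trace balance. Suppose that Lemma \ref{lem:step} applies to $E_k$. If $U_k$ has unit axis $n$ and angle $\phi\le\eta$, then $I-U_k^T=\sin\phi\,n_\times+(1-\cos\phi)(I-nn^T)$. Therefore
\[
a(\tr E_k-\tr E_{k-1}^+)=a\tr\big(E_k(I-U_k^T)\big)\ge-2\eta\sqrt{x_k}-r\eta^2\ge-x_k-(1+r)\eta^2 .
\]
Adding (d),
\begin{equation}\label{eq:trace}
a(\tr E_k^+-\tr E_{k-1}^+)\ge x_k-rd_k-(1+r)\eta^2 .
\end{equation}

{\bf Step 2}: Boundedness. Let $V_k=\log\|E_k^+\|^2-a\tr E_k^+$. We prove by induction that $E_k^+$ satisfies the three bounds in (1), and that $V_k\le\log(13\rho)+3r$. This is clear for $k=0$.

Assume it for $k-1$. Then the lemma applies to $E_k$, and (a) gives the first two bounds. By (b), \eqref{eq:trace} and $r\le1/12$,
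\[
V_k-V_{k-1}\le-\tfrac14d_k+\tfrac{13}{12}\eta^2 .
\]
If $\|E_k\|^2\ge13\rho$, then $d_k\ge13\eta^2/3$ and $V_k\le V_{k-1}$. Otherwise $V_{k-1}\le\log(13\rho)+\sqrt3\,r$, and the increment is at most $\frac{13}{12}\eta^2\le r$. In both cases $V_k\le\log(13\rho)+3r$.

By (b), $a|\tr E_k^+|\le\sqrt3\,r\sqrt{1+r^2}\le2r$. Hence $\|E_k^+\|^2\le13\rho e^{5r}\le25\rho$. This completes the induction and proves (1). The argument up to step $k$ uses only $U_1,\dots,U_k$.

{\bf Step 3}: Upper bounds. Since $0<\Phi\le3$, summing (e) over $J$ gives (2).

For (3), let a bar denote the average over $1\le k\le N$. The trace, $\log\det$ and $\Phi$ are bounded along the trajectory, so their increments have averages $o(1)$ as $N\to\infty$. From (c) and \eqref{eq:trace},
\[
\bar d\le(1+Cr)\bar x+o(1),\qquad \bar x\le r\bar d+(1+r)\eta^2+o(1).
\]
Thus $\bar d\le(1+Cr)\eta^2+o(1)$. The Cauchy--Schwarz inequality gives $\Phi(E)\ge9/\|E\|^2$, and Jensen's inequality then gives $\bar\Phi\ge9/(3+\bar d/c)$. Consequently
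\[
c(3-\bar\Phi)\le\frac{\bar d}{1+\bar d/(3c)}\le(1+Cr)\frac{\eta^2}\rho+o(1).
\]
Averaging (e) yields $a^2\,\overline{\sin^2\theta}\le(1+Cr)\eta^2/\rho+o(1)$. Together with $\sin^2\theta\le1$, this is the upper bound in (3).

{\bf Step 4}: The lower bound in (3) is attained by the sequence constructed in Appendix \ref{app:worst}.
\end{proof}

\section{Response to constant and random rate errors}

For two standard kinds of disturbance, the ambiguity between $\theta$ and $\pi-\theta$ can be removed.

\subsection{Response to a constant rate error}
Let every $U_k$ be the same rotation $U$, through the angle $\eta=hB$. This occurs for a body at rest with an uncompensated bias and $k_b=0$. If $B>k_p$ and $hB\le\pi$, a geometric corrector has no equilibrium, because it cannot turn the estimate through $\eta>a$.

\begin{theorem}\label{thm:const}
Fix $k_p,B>0$ and $\kappa\in(0,1/2]$, and let $k_e=\kappa k_p^2h$. For all sufficiently small $h$, the map $E\mapsto F(E)U$ on $\R^{3\times3}$ has a locally exponentially stable fixed point with $\det E>0$, $\theta<\pi/2$ and $\sin^2\theta<2\kappa$.
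\end{theorem}

\begin{proof}
In this proof, implied constants may depend on $k_p,B,\kappa$. Take the axis of $U$ as the third axis, oriented so that $U=\diag(e^{i\eta},1)$.

{\bf Step 1}: The fixed point. Let $t=1+(1-\cos\eta)/c$. As $h\to0$, $t$ has a finite limit and
\[
\frac{\sin^2\eta}{a^2t}\to\Big(\frac{k_p^2}{B^2}+\frac1{2\kappa}\Big)^{-1}<2\kappa\le1 .
\]
So we may define $\theta\in(0,\pi/2)$ by $\sin\theta=\sin\eta/(a\sqrt t)$, and $\theta$ stays away from $\pi/2$. For $z=\sqrt t\,e^{i\theta}$, $w=0$ and $s=1$, we have $A_1-ia\im z=e^{-i\eta}$ in \eqref{eq:planar}. Hence $\diag(z,1)$ is a fixed point.

{\bf Step 2}: Linearisation. Put $\gamma=ct$ and $g=a\re z$, which are of exact order $h^2$ and $h$. The derivative splits into four blocks. By \eqref{eq:planar}, the multiplier of $s$ is $1-2c$, and that of $w$ has squared modulus $1-4\gamma(\cos\eta-\gamma)$. Both lie inside the unit circle.

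A perturbation $z(1+p+iq)$ of $z$ evolves by $I+N_1$ in the real coordinates $(p,q)$, where
\[
N_1=\begin{pmatrix}\sin^2\eta-2\gamma\cos\eta&g\sin\eta\\-(2\gamma+\cos\eta)\sin\eta&-g\cos\eta\end{pmatrix}.
\]
Finally, let $u$ and $v^T$ be the upper right and lower left blocks of $E$, with $u,v\in\R^2=\mathbb C$. To first order, the upper right blocks of $W$ and $E^TE$ are $(v-u)/2$ and $\bar zu+v$. So $(u,v)$ evolves by the complex matrix $I+N_2$, where
\[
N_2=\begin{pmatrix}-z(a/2+c\bar z)&z(a/2-c)\\e^{-i\eta}(a/2-c\bar z)&-e^{-i\eta}(a/2+c)\end{pmatrix}.
\]
We find
\begin{align*}
\tr N_1&=-g+O(h^2),&\det N_1&=2\gamma g,\\
\tr N_2&=-\tfrac a2(1+z)+O(h^2),&\det N_2&=e^{-i\eta}ac\,z(1+\bar z).
\end{align*}
In both cases $\det N_j/(\tr N_j)^2=O(h)$. Hence, up to factors $1+O(h)$, the eigenvalues of $N_1$ and $N_2$ are
\[
-g,\qquad-2\gamma,\qquad-\frac a2(1+z),\qquad-2c\,\frac{z(1+\bar z)}{1+z}.
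\]
Since $0<\arg(1+z)<\theta$, each of these lies within the angle $\theta$ of the negative real axis. They also tend to zero. So $I+N_1$ and $I+N_2$ have spectral radius less than one for small $h$.
\end{proof}

\subsection{Response in the presence of gyro noise}
Let $U_k=\exp((\xi_k)_\times)$ be random, and let $\Ex_{k-1}$ denote expectation given $\xi_1,\dots,\xi_{k-1}$. Assume that for some $\lambda>0$,
\begin{equation}\label{eq:noise}
|\xi_k|\le\eta,\qquad|\Ex_{k-1}\xi_k|\le\eps\lambda,\qquad\|\Ex_{k-1}\xi_k\xi_k^T-\lambda I\|\le\eps\lambda .
\end{equation}
We now measure the error by $\|Q-I\|^2=4(1-\cos\theta)$. A uniformly random guess has mean error $6$.

\begin{theorem}\label{thm:noise}
Assume \eqref{eq:noise} and $\eps\le\eps_0$. For every $E_0^+\in\SO$, the error dynamics \eqref{eq:err} satisfy
\[
\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\Ex\|Q_k-I\|^2\le36\kappa+C\eps .
\]
For a geometric corrector, the lower limit of the same average is at least $6-4a/\lambda-C\eps$.
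\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}(1), Lemma \ref{lem:step} applies at every step with $r=5\eps$. A bar now denotes the time average of the expectation. Let $\psi(Q)=3-\tr Q$, so that $\|Q-I\|^2=2\psi$ and $4\sin^2\theta=\psi(4-\psi)$.

{\bf Step 1}: The predictor. If $Q$ has axis $n$, then
\[
\psi(Qe^{\xi_\times})-\psi(Q)=2\sin\theta\;n^T\xi-\tfrac12\tr(Q\xi_\times^2)+O(|\xi|^3).
\]
By \eqref{eq:noise} and $\eta\le\sqrt3\,\eps$, this increment has conditional mean $\lambda(3-\psi)+O(\eps\lambda)$ and conditional second moment $4\lambda\sin^2\theta+O(\eps\lambda)$. Apply this to $Q_k=Q_{k-1}^+U_k$. Evaluating the main terms at $Q_k$ instead of $Q_{k-1}^+$ costs a further $O(\eps\lambda)$, so
\begin{align}
\Ex[\psi(Q_k)-\psi(Q_{k-1}^+)]&=\lambda\,\Ex[3-\psi(Q_k)]+O(\eps\lambda),\label{eq:m1}\\
\Ex[\psi(Q_k)^2-\psi(Q_{k-1}^+)^2]&=\lambda\,\Ex[12\sin^2\theta_k-2\psi(Q_k)]+O(\eps\lambda).\label{eq:m2}
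\end{align}

{\bf Step 2}: The corrector. Since $\Ex_{k-1}U_k=I+O(\lambda)$, we have $a\,\Ex(\tr E_k-\tr E^+_{k-1})=O(r\lambda)$. Averaging (d) and (c) gives
\[
2\bar x\le r\bar d+Cr\lambda+o(1),\qquad\bar d\le2\bar x+o(1).
\]
Hence $\bar x+\bar d\le C\eps\lambda+o(1)$. By (f), $\psi(Q_k^+)^2-\psi(Q_k)^2\le C(x_k+d_k)$.

{\bf Step 3}: Add the last inequality to \eqref{eq:m2}, average, and divide by $\lambda$. The left side telescopes, and we obtain
\[
2\bar\psi\le12\,\overline{\sin^2\theta}+C\eps+o(1).
\]
For $\kappa\le1$, Theorem \ref{thm:main}(2) now gives the first claim. For $\kappa>1$ it is trivial, since $\|Q-I\|^2\le8$.

A geometric corrector lowers $\psi$ by at most $2a$ in one step. Averaging \eqref{eq:m1} then gives $\lambda(3-\bar\psi)\le2a+C\eps\lambda+o(1)$, which is the second claim.
\end{proof}

\begin{comm}
Let $\Omega$ be bounded and Lipschitz, let the attitude samples be exact, and take $k_b=0$ and $\hat b_0=0$. Suppose that $\Omega_k^y=\Omega(kh)+\sigma h^{-1/2}n_k$, where the $n_k$ are independent and uniformly bounded, with mean zero and covariance $I$. Fix $k_p,\kappa,\sigma$, and let implied constants depend on these data. The Baker--Campbell--Hausdorff formula gives
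\[
\xi_{k+1}=\sigma R(kh)\big(h^{1/2}n_k+\tfrac12h^{3/2}\,\Omega(kh)\times n_k\big)+O(h^2).
\]
The mean is $O(h^2)$ and the second moment is $\sigma^2hI+O(h^2)$, while $\eta$ and $\eps$ may be taken of exact order $h^{1/2}$. So \eqref{eq:noise} holds for small $h$, with $\lambda=\sigma^2h$. As $h\to0$, the long-run mean square error of \eqref{eq:obs} is therefore at most $36\kappa$ \emph{for every $\sigma$}. That of a geometric corrector is at least $6-4k_p/\sigma^2$.
\end{comm}

\section{Accuracy vs Boundedness}

For fixed $k_p$ and $\kappa$, Theorem \ref{thm:main} gives
\[
\sup_{B>0}\ \lim_{h\to0}\ \mathcal E(hB)=\min\{1,3\kappa\}.
\]
So the drift protects the observer against rate errors of every size, in this sense, exactly when $\kappa<1/3$. By Theorem \ref{thm:bdd}(2), boundedness under arbitrary measurements requires $\kappa>1/2$. No tuning has both properties. If instead $k_e$ and $B$ are held fixed as $h\to0$, then $\rho\to1$ and the effect disappears.

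To obtain the benefit, the nearest rotation must be used as an output only. Writing it back into the state makes the corrector geometric, and \eqref{eq:geo} applies. All our comparisons are at equal $k_p$, and hence, for the three geometric correctors named above, at equal linearized attitude dynamics. They do not exclude a similar improvement on $\SO$ by a larger gain or a designed adaptive one.

\appendix

\section{One step of the corrector}\label{app:step}

\begin{proof}[Proof of Lemma \ref{lem:step}]
The map $F$ commutes with conjugation by rotations, so we may assume $S=\diag(s_1,s_2,s_3)$. Then $D=\diag(D_j)$, with $D_j=1-c(s_j^2-1)\in[1-r^2,1]$ and $\sum_j(1-D_j)=d$. Write $W=\omega_\times$, so that $x=a^2|\omega|^2$ and $\|M\|_2\le1+r$.

(a) The symmetric part of $M$ is $D>0$, so $\det M>0$. Let $s=\min_js_j$ and $\delta=f(s)/s$. Then
\[
D_j-\frac\delta2\Big(1+\frac{s^2}{s_j^2}\Big)=(s_j^2-s^2)\Big(\frac\delta{2s_j^2}-c\Big)\ge0 .
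\]
For a unit vector $y$ it follows that
\[
|S^{-1}y|\,|SMy|\ge y^TMy=y^TDy\ge\tfrac\delta2\big(1+s^2|S^{-1}y|^2\big)\ge\delta s\,|S^{-1}y| .
\]
So $|E^+y|\ge f(s)$. Also $f(s)\ge f(1)=1$, because $f$ increases on $[1,r/\sqrt c]$. The same argument applies to $2\times2$ matrices.

(b) The matrix $SD$ is diagonal and $SW$ has zero diagonal. Hence
\[
\|E^+\|^2=\|SD\|^2+a^2\|SW\|^2\le\sum_js_j^2D_j+x\|E\|^2 .
\]
By Chebyshev's sum inequality, $\sum_js_j^2(1-D_j)\ge\frac13d\|E\|^2$.

(c) This follows from $\det M=\det D+a^2\omega^TD\omega=1+x-d+O((x+d)^2)$.

(d) We have $\tr(EW)=\|W\|^2$ and $|\tr(E(I-D))|\le\|E\|_2\,d$.

(e) We first show that, whatever the stretch,
\begin{equation}\label{eq:key}
\|WS^{-1}\|^2\ge2\sin^2\theta .
\end{equation}
Since $W$ is skew,
\[
\|WS^{-1}\|^2=\sum_{i,j}W_{ij}^2\,\frac{s_i^{-2}+s_j^{-2}}2\ge\sum_{i,j}\frac{W_{ij}^2}{s_is_j}=\|S^{-1/2}WS^{-1/2}\|^2 .
\]
As $W=\frac12(SQ^T-QS)$, the last matrix is $\Pa(H)$, where $H=S^{1/2}Q^TS^{-1/2}$. Now $\det H=1$ gives $\|H\|^2\ge3$, and $\tr H^2=\tr Q^2=1+2\cos2\theta$. Thus $2\|\Pa(H)\|^2=\|H\|^2-\tr H^2\ge4\sin^2\theta$, which proves \eqref{eq:key}.

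Next, $\Phi(E^+)=\sum_js_j^{-2}|M^{-1}e_j|^2$. Fix $j$ and write $v=M^{-1}e_j=v_je_j+v_\perp$. From $v^TDv=v^TMv=v_j$, the number $\tau=D_jv_j$ satisfies
\[
1-\tau^2\ge2\tau(1-\tau)=2D_j\,v_\perp^TDv_\perp\ge2D_j^2(1-r^2)|v_\perp|^2 .
\]
Therefore $|v|^2\le D_j^{-2}-(1-2r^2)|v_\perp|^2$.

Projecting $Mv=e_j$ onto $e_j^\perp$ gives $av_j|We_j|\le(1+r)|v_\perp|$. Moreover $v_j=v^TDv\ge(1-r^2)/(1+r)^2$. Hence
\[
|M^{-1}e_j|^2\le D_j^{-2}-(1-Cr)a^2|We_j|^2 .
\]
Finally, $D_j^{-2}\le1+2(1+Cr)c(s_j^2-1)$. Multiply by $s_j^{-2}$, sum over $j$, and use \eqref{eq:key}.

(f) We use the known fact that the polar factor is insensitive to multiplicative perturbations, whatever the condition number \cite{Li}. A direct argument follows. For $\tau\in[0,1]$, let $M_\tau=I+\tau(M-I)$, and let $EM_\tau=Q_\tau S_\tau$ be the polar decomposition. Put $\Xi=Q_\tau^T\dot Q_\tau$ and
\[
G=M_\tau^{-1}(M-I)=aW+O(x+d).
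\]
Differentiation gives $\Xi S_\tau+\dot S_\tau=S_\tau G$, and so $\Xi S_\tau+S_\tau\Xi=S_\tau G-G^TS_\tau$. In an orthonormal eigenbasis of $S_\tau$, this says that $\Xi_{ij}$ is a convex combination of $G_{ij}$ and $-G_{ji}$. Hence $\Xi=aW+O(x+d)$, and integration gives $Q^+=Q(I+aW+O(x+d))$. It remains to note that $2\tr(QW)=\tr S-\tr(Q^2S)\ge0$.
\end{proof}

\section{Construction of a worst-case rate error}\label{app:worst}

We prove the lower bound in Theorem \ref{thm:main}(3). An error about one axis stretches only the two directions orthogonal to it. We change the axis from time to time, so that the stretch is shared by all three directions.

{\bf Step 1}: The sequence. Let $\zeta=\eps^{1/3}$ and $r=5\eps$. Define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=(1-K\zeta)\mu$, where the absolute constant $K$ is chosen below. Put
\[
n=\lceil2/(\zeta\eta)\rceil,\qquad n'=\lceil n/\zeta\rceil,\qquad T=2n+n'.
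\]
Since $\eta\le\sqrt3\,\zeta^3$, we have $T\eta^2\le C\zeta$.

Start from $E_0^+=U_1=I$ and work in rounds of $T$ steps. Each round begins with $\theta=0$, so that $E$ is symmetric positive definite. Choose as third axis an eigenvector for its largest eigenvalue. During the round, every $U_k$ is a rotation about this axis, so \eqref{eq:planar} applies. The angles are chosen so that $\arg z$ rises from $0$ to $\vartheta$ in $n$ equal increments, stays there for $n'$ steps, and returns to $0$ in $n$ equal decrements. Each of these changes is at most $\zeta\eta$.

A fraction at least $1-2\zeta$ of the steps has $\theta_k=\vartheta$. The long-run mean of $\sin^2\theta_k$ is therefore at least $(1-2\zeta)(1-K\zeta)^2\mu^2$, as required. It remains to prove that the sequence is $\eta$-admissible.

Assume inductively that $\angle U_j\le\eta$ for $j\le k$, and that $x_j\le\eta^2$ for $j<k$. By Step 2 of the proof of Theorem \ref{thm:main}, Lemma \ref{lem:step} applies to $E_1,\dots,E_k$. The constants $C$ below do not depend on $K$.

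{\bf Step 2}: The determinant. For $j<k$, part (c) and the inequality $\|E\|^2\ge3(\det E)^{2/3}$ give
\[
\log\det E_{j+1}-\log\det E_j\le(1+Cr)\eta^2-3(1-Cr)\,c\,\big((\det E_j)^{2/3}-1\big).
\]
The right side is always at most $2\eta^2$. It is nonpositive once $(\det E_j)^{2/3}\ge(1+C'r)\rho$, for a suitable absolute constant $C'$. Hence
\begin{equation}\label{eq:detbd}
(\det E_k)^{2/3}\le(1+Cr)\rho .
\end{equation}

{\bf Step 3}: The condition number of $E_k$ is at most $\Gamma=e^{T\eta^2}\le1+C\zeta$. Consider one of the first $k-1$ corrections. Let $\sigma_1=|z|+|w|$ and $\sigma_2=|z|-|w|$. In \eqref{eq:planar} we have $x=a^2(\im z)^2$ and $1-4r^2\le A_2\le A_1$, with
\[
|z^+|=|z|\sqrt{A_1^2+x},\qquad|w^+|=|w|\sqrt{A_2^2+x}.
\]
Thus $|w|/|z|$ does not increase, and neither does $\sigma_1/\sigma_2$. Also
\[
\sigma_1^+\le(1+x)(|z|A_1+|w|A_2)=(1+x)f(\sigma_1),\qquad\sigma_2^+\ge f(\sigma_2),
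\]
the second inequality by (a) for the $2\times2$ block. On $[1,r/\sqrt c]$ the function $f$ increases and $f(t)/t$ decreases. So $f(p)/f(q)\le\max\{1,p/q\}$ there, and
\[
\frac{s^+}{\sigma_2^+}\le\max\Big\{1,\frac s{\sigma_2}\Big\},\qquad
\frac{\sigma_1^+}{s^+}\le e^{\eta^2}\max\Big\{1,\frac{\sigma_1}s\Big\}.
\]
A round begins with $\sigma_1\le s$, so $\sigma_1/s\le\Gamma$ throughout it. The condition number is the largest of $\sigma_1/\sigma_2$, $s/\sigma_2$ and $\sigma_1/s$. If it is at most $\Gamma$ when a round begins, it therefore stays at most $\Gamma$. Initially it equals one, which proves the claim.

{\bf Step 4}: Admissibility. By Step 3 and \eqref{eq:detbd},
\[
|z_k|\le\|E_k\|_2\le\Gamma(\det E_k)^{1/3}\le(1+C\zeta)\sqrt\rho .
\]
Since $a\sqrt\rho\,\mu\le\eta$, this gives $\sqrt{x_k}=a|z_k|\sin\theta_k\le(1+C\zeta)(1-K\zeta)\eta$. The correction changes $\arg z$ by $\arctan(\sqrt{x_k}/A_1)$. The next prescribed angle is therefore reached with
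\[
\angle U_{k+1}\le(1+C\zeta)(1-K\zeta)\eta+\zeta\eta .
\]
Choose $K\ge C+1$, and then $\eps_0$ so small that $K\zeta<1$. Then $x_k\le\eta^2$ and $\angle U_{k+1}\le\eta$, which completes the induction. \qed

\end{document}
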